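# Pivotal Limits for Conditionally Centered Sums at and near Criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditionally centered sum $T_N=N^{-1/2}\sum_i c_i(g(\sigma_i)-\mathbb E[g(\sigma_i)\mid\sigma_j,\,j\ne i])$ of a dependent random field when its variance may vanish. Deb (2025) proved that $T_N/\sqrt{G_N}$ is asymptotically standard normal, for an explicit random variance $G_N$, if the conditional means are smooth to all orders and $G_N$ stays above a positive constant. For bounded weights, and using only three discrete derivatives, we bound the Kolmogorov distance to normality by $\mathbb P(G_N<\eta)+C/(\eta\sqrt N)$ for every $\eta>0$. Thus $G_N\gg N^{-1/2}$ suffices. Both this threshold and the rate are optimal. Under smoothness of the conditional laws and a moment bound, we also classify the limits at smaller polynomial scales. They are mixtures of the laws of $p'(X)$, where $p$ is a polynomial and $X$ has density proportional to $e^{-p}$. This gives pivots at critical points where the Gaussian pivot fails.

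**Keywords:** Critical fluctuations, Glaeser inequality, Ising model, pseudolikelihood, Stein's method.

## 1. Introduction

Inference for Ising models and exponential random graph models (ERGMs) often uses pseudolikelihood, because the likelihood is intractable. The pseudolikelihood score is a sum of terms, each centered given the remaining observations. Comets and Janžura [7] proved a studentized central limit theorem (CLT) for such sums on lattices. Deb [8] proved one for sparse and dense interactions, with no high temperature condition.

Deb's theorem requires the variance of the score to stay of order one. This can fail near a phase transition. At the critical point of the Curie–Weiss model, for instance, the interaction part of the variance cancels the quadratic part [8, Section 5.1.2]. We determine how much cancellation the Gaussian pivot tolerates, and what replaces it afterwards.

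Let $\mathcal B$ be a Polish space, let $\sigma\sim\mathbb P=\mathbb P_N$ on $\mathcal B^N$, and let $g:\mathcal B\to[-1,1]$ be measurable. Put $t_i=\mathbb E[g(\sigma_i)\mid\sigma_j,\,j\ne i]$ and $Y_i=g(\sigma_i)-t_i$. Fix $b_0\in\mathcal B$, and write $f^i$ for a function $f$ evaluated with its $i$th coordinate replaced by $b_0$. For real weights $c_i$, not all zero, define

$$T_N=\frac1{\sqrt N}\sum_i c_iY_i,\qquad G_N=U_N+V_N,$$

$$U_N=\frac1N\sum_i c_i^2\big(g(\sigma_i)^2-t_i^2\big),\qquad V_N=\frac1N\sum_{i,j}c_ic_jY_i(t_j^i-t_j).$$

Theorem 2.1 of [8] assumes that the $c_i^2$ are uniformly integrable, that the discrete derivatives of the $t_i$ of every order have bounded row and column sums, and that

$$\mathbb P(G_N\ge\eta)\to1\quad\text{for a fixed }\eta>0.\tag{1.1}$$

It concludes that $T_N/\sqrt{G_N\vee\eta_N'}\xrightarrow{w}N(0,1)$ for every positive sequence $\eta_N'\to0$.

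### 1.1. Main contributions

**1. The sharp variance threshold.**

- *A finite sample bound.* For bounded weights, Theorem 2.1 replaces (1.1) by $\sqrt NG_N\to\infty$. It gives a rate and uses derivatives only up to order three.
- *Optimality.* Proposition 5.2 shows that neither the threshold nor the rate can be improved, even under smoothness of all orders.

**2. Limits and pivots at criticality.**

- *Structural limit.* Theorem 2.2 extends the Gaussian scale mixtures of [8] to a hierarchy indexed by polynomials. Every polynomial $p$ with $\int e^{-p}<\infty$ occurs.
- *Pivotal limit.* Each level of the hierarchy has a pivot computed from single-site conditional laws.

**3. Consequences for inference.**

- *Uniform coverage.* Proposition 3.1 gives pseudolikelihood confidence sets that need no variance lower bound.
- *Ising models.* Proposition 5.1 treats arbitrary signed couplings up to the Curie–Weiss critical window.

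### 1.2. Organization

Section 2 states the two theorems. Section 3 treats pseudolikelihood, Section 4 checks the assumptions, and Section 5 gives applications and sharpness results. Section 6 outlines the arguments. The proofs are in the appendices.

## 2. Main results

Write $\nabla_if=f-f^i$ and $\nabla_{\mathcal S}=\prod_{i\in\mathcal S}\nabla_i$ for $\mathcal S\subseteq[N]$. We fix versions $t_i:\mathcal B^N\to[-1,1]$ that do not depend on coordinate $i$. The norm $\|\cdot\|_\infty$ is the supremum over $\mathcal B^N$, and $\Phi$ is the standard normal distribution function. Set

$$\varepsilon_N=\frac1N\Big(\sum_i c_i^4\Big)^{1/2}.$$

Thus $\varepsilon_N=O(N^{-1/2})$ when the weights have bounded empirical fourth moment.

**Assumption 2.1** [Three discrete derivatives]. For every $l\in[N]$,

$$\sum_j\ \sum_{1\le|\mathcal S|\le3}\mathbf 1\big(l\in\{j\}\cup\mathcal S\big)\,\|\nabla_{\mathcal S}t_j\|_\infty\le\Lambda.$$

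This follows from the cases $k=2,3,4$ of [8, Assumption 2.2].

**Theorem 2.1.** *Under Assumption 2.1, there is $C=C(\Lambda)$ such that, for all $N$, all weights and all $0<\eta'\le\eta$,*

$$\sup_z\left|\mathbb P\Big(\frac{T_N}{\sqrt{G_N\vee\eta'}}\le z\Big)-\Phi(z)\right|\le\mathbb P(G_N<\eta)+\frac{C\varepsilon_N}{\eta}.\tag{2.1}$$

*In particular, if $\Lambda$ is fixed and $G_N/\varepsilon_N\to\infty$ in probability, then $T_N/\sqrt{G_N\vee\varepsilon_N}\xrightarrow{w}N(0,1)$.*

Uniform integrability of the $c_i^2$ gives $\max_i c_i^2=o(N)$ and $\sum_i c_i^2=O(N)$, hence $\varepsilon_N\to0$. So Theorem 2.1 contains [8, Theorem 2.1].

At and below the threshold we use the full conditional laws. Let $\pi_i(x,\cdot)$ be a version of the law of $\sigma_i$ given the other coordinates, not depending on $x_i$, with $t_i=\int g\,d\pi_i$.

**Assumption 2.2** [Smooth conditional laws]. The weights are uniformly bounded and, for each $r$,

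$$\sup_N\max_i\sum_{1\le|\mathcal S|\le r}\sup_x\|\nabla_{\mathcal S}\pi_i(x,\cdot)\|_{\rm TV}<\infty.$$

Let $\mathsf E_i$ integrate out coordinate $i$ against $\pi_i$, and define

$$S_N=\sqrt NT_N,\qquad\mathcal Af=\sum_i c_iY_i(f-\mathsf E_if),\qquad K_{N,j}=\mathcal A^{j-1}S_N.$$

For an integer $m\ge1$, put $p_N(s)=\sum_{j=1}^{2m}K_{N,j}s^j/j!$. We call a polynomial $p$ *confining* if $\int_{\mathbb R}e^{-p}<\infty$. Convergence of polynomials means convergence of their coefficients.

**Theorem 2.2.** *Suppose Assumption 2.2 holds, and let $\ell_N>0$ satisfy*

$$\ell_N^{2m+2}/N\to\infty,\qquad\sup_N\mathbb E|S_N/\ell_N|^{6m+6}<\infty.$$

*(a) The polynomials $p_N(\cdot/\ell_N)$ are tight. Every subsequential limit $p$ is almost surely zero or confining. Given $p$, let $X$ have density proportional to $e^{-p}$, with $X=0$ if $p=0$. Then $p(X+\cdot)-p(X)$ has the same law as $p$. In particular, along the subsequence,*

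$$S_N/\ell_N\xrightarrow{w}p'(X).$$

*(b) If also $\mathbb P(K_{N,2m}\ge\eta\ell_N^{2m})\to1$ for some $\eta>0$, then*

$$\Pi_{N,m}:=\frac{\int_{-\infty}^0e^{-p_N(s)}\,ds}{\int_{\mathbb R}e^{-p_N(s)}\,ds}\xrightarrow{w}\mathrm{Uniform}(0,1).$$

*Here $\Pi_{N,m}$ is defined arbitrarily when $p_N$ is not confining.*

For $m=1$, part (a) says that only Gaussian scale mixtures arise when $\ell_N\gg N^{1/4}$. Theorem 2.2 of [8] treats $\ell_N=\sqrt N$. In this case $\Pi_{N,1}=\Phi(S_N/\sqrt{K_{N,2}})$ is a studentized score. Polynomials of degree $2m$ first appear at $\ell_N=N^{1/(2m)}$.

**Remark 2.1** (Comparison with earlier work). Ellis and Newman [11] found the laws $e^{-cx^{2m}}$ for the magnetization in Curie–Weiss models. Rates were obtained in [5, 10], and [10, Theorem 1.4] describes the window $|\beta-1|\asymp N^{-1/2}$ in the classical model. Recent work treats critical $p$-spin Curie–Weiss models [16] and critical ERGMs [15]. These results concern specified Hamiltonians, whereas our theorems assume neither an order parameter nor a limiting free energy. Quantitative Marcinkiewicz theorems [9] also derive CLTs from positivity of a probability law. They require a zero-free region for the characteristic function and use a deterministic variance.

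**Remark 2.2** (Scope). The threshold is sharp over the class in Assumption 2.1; an individual model may remain Gaussian below it. The moment bound in Theorem 2.2 is a hypothesis, and we do not know whether tightness suffices.

## 3. Pseudolikelihood inference without variance positivity

Consider $d\mathbb P_\theta\propto\exp(\theta\sum_i c_ig(\sigma_i))\,d\mathbb P_0$ for $\theta\in\Theta\subseteq\mathbb R$. Its pseudolikelihood score is $\sqrt NT_N(\theta)$. For $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha/2)$, define

$$\mathcal C_N=\big\{\theta\in\Theta:|T_N(\theta)|\le z\sqrt{G_N(\theta)\vee\eta}\,\big\}.$$

**Proposition 3.1.** *Suppose Assumption 2.1 holds with a common $\Lambda$ on $\Theta$. Then for every $\eta>0$,*

$$\inf_{\theta\in\Theta}\mathbb P_\theta(\theta\in\mathcal C_N)\ge1-\alpha-C(\Lambda,\alpha)\sqrt{\varepsilon_N/\eta}.$$

Any $\eta\gg\varepsilon_N$ therefore gives uniform asymptotic coverage, critical points included. By (2.1), the coverage is asymptotically exact whenever $\mathbb P_\theta(G_N<\eta)\to0$.

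## 4. How to check the smoothness assumptions?

Let $\mathcal B\subseteq[-1,1]$ and $b_0=0$. Suppose $t_j=f_j(\sum_i\mathbf A_{ji}\sigma_i)$, where $\mathbf A$ has zero diagonal and bounded absolute row and column sums. The fundamental theorem of calculus, applied once per coordinate, gives

$$\|\nabla_{\mathcal S}t_j\|_\infty\le\sup\big|f_j^{(|\mathcal S|)}\big|\prod_{i\in\mathcal S}|\mathbf A_{ji}|,\tag{4.1}$$

with the supremum over $|y|\le\sum_i|\mathbf A_{ji}|$. Three uniformly bounded derivatives thus yield Assumption 2.1.

For two-valued spins and $g(x)=x$, the law $\pi_j$ is affine in $t_j$. With bounded weights, Assumption 2.2 then follows from bounds on all derivatives in (4.1), or from [8, Assumption 2.2]. The latter is verified for tensor Ising models and ERGMs in [8, Section 5]. For the conditionally centered edge count of an ERGM on $n$ vertices, $N=\binom n2$, and our condition becomes $G_N\gg1/n$.

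## 5. Applications

Throughout this section $\sigma_i=\pm1$, $\mathcal B=[-1,1]$, $b_0=0$, $g(x)=x$ and $c_i=1$. Hence $\varepsilon_N=N^{-1/2}$.

### 5.1. Ising models with signed couplings

Let $\mathbb P(\sigma)\propto\exp(\frac\beta2\sigma^\top\mathbf A\sigma+h\sum_i\sigma_i)$, where $\mathbf A$ is symmetric with zero diagonal and $\max_i\sum_j|\mathbf A_{ij}|\le1$.

**Proposition 5.1.** *For $0\le\beta<1$ and $0<\eta'\le\frac12(1-\beta)\operatorname{sech}^2(1+|h|)$, the left side of (2.1) is at most $C(h)/(\sqrt N(1-\beta))$.*

### 5.2. Sharpness in mean-field models

**Proposition 5.2.** *The models below satisfy Assumption 2.1 with $\Lambda$ independent of $N$, and Assumption 2.2.*

*(a) (Threshold.) Fix $\lambda\ge0$ and take the Curie–Weiss model $\mathbb P(\sigma)\propto e^{N\beta_N\bar\sigma^2/2}$, where $\bar\sigma=N^{-1}\sum_i\sigma_i$ and $\beta_N=1-\lambda/\sqrt N$. If $X$ has density proportional to $e^{-\lambda x^2/2-x^4/12}$, then*

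$$(N^{1/4}T_N,\sqrt NG_N)\xrightarrow{w}(\lambda X+X^3/3,\ \lambda+X^2).$$

*Thus $\mathbb P(G_N>\lambda/\sqrt N)\to1$, but $T_N/\sqrt{G_N}$ has a non-normal limit. Theorem 2.2(b) applies with $m=2$ and $\ell_N=N^{1/4}$.*

*(b) (Rate.) If $\eta_N\to0$ and $\sqrt N\eta_N\to\infty$, there are models and $c>0$ such that, for large $N$,*

$$\mathbb P(G_N<\eta_N)\le e^{-cN},\qquad\mathbb P(T_N\le0)\ge\frac12+\frac c{\sqrt N\eta_N}.$$

*(c) (All polynomials occur.) For every confining $p$ of degree $2m$, there are models satisfying the hypotheses of Theorem 2.2(b) with $\ell_N=N^{1/(2m)}$, in which $S_N/\ell_N\xrightarrow{w}p'(X)$ for $X$ with density proportional to $e^{-p}$.*

## 6. Discussion and proof overview

A one-dimensional picture explains the exponents. Under a density $e^{-NF(y)}$, the analogues of $T_N$ and $G_N$ are $\sqrt NF'$ and $F''$. The leading error of the pivot is $|F'''|/(\sqrt N(F'')^{3/2})$. Bounding $F'''$ by a constant would require $F''\gg N^{-1/3}$. But at a global minimum, a bounded fourth derivative forces $|F'''|\lesssim\sqrt{F''}$, in the spirit of Glaeser's inequality [12]. This gives $N^{-1/2}$. A general random field has no such $F$, so the main task is to prove a probabilistic substitute for this inequality.

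**Road map and main ideas.**

1. **Exponential inequalities.** Lemma A.2 bounds three exponential moments with random quadratic and cubic corrections. It uses the leave-one-out identity underlying [7, 8], and a differential inequality in the manner of Chatterjee [3].
2. **A Glaeser inequality.** Combining the three bounds controls each third-order error by the square root of the random variance (Proposition A.3).
3. **Stein's method.** This control enters a smoothing argument of the type used by Bolthausen [1].
4. **Translation of polynomials.** Chatterjee's Glauber pair [2] gives $\mathbb E[S_Nf]=\mathbb E[\mathcal Af]$. We show that $\mathcal A$ asymptotically obeys the chain rule and generates translations of $p_N$. The tools are a higher-order form of Liggett's triple norm [14], and interpolation for semigroup generators as in Kallman and Rota [13].

## Appendix A. Proof of Theorem 2.1

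We drop the subscript $N$ and put $a_i=c_i/\sqrt N$, so that $\varepsilon^2=\sum_i a_i^4$. Constants depend only on $\Lambda$. Since $\mathbb E[Y_if^i]=0$, every bounded $f$ satisfies

$$\mathbb E[Tf]=\mathbb E[\mathcal Df],\qquad\mathcal Df:=\sum_i a_iY_i\nabla_if.\tag{A.1}$$

Define

$$\Gamma=\mathcal DT,\qquad R=\sum_i a_i^2Y_i\big(t_i+g(b_0)\big),\qquad M=\sum_i a_iY_i(\nabla_iT)^2.$$

From $\nabla_iT=a_i(g(\sigma_i)-g(b_0))+\sum_j a_j(t_j^i-t_j)$ we get $G=\Gamma+R$.

### A.1. Deterministic estimates

As polynomials in $a$, the statistic $T$ has degree 1, the statistics $\Gamma,R,G$ have degree 2, and $M,\mathcal D\Gamma,\mathcal DR$ have degree 3.

**Lemma A.1.** *There are deterministic $\alpha_i\ge|a_i|$ with $\sum_i\alpha_i^4\le C\varepsilon^2$ and $\max_i\alpha_i\le C\max_i|a_i|$ such that each of these statistics $F=F(a)$, of degree $d$, satisfies*

$$\|\nabla_iF\|_\infty\le\alpha_i^d.$$

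*Moreover, if $s>0$ and $\tilde a_i=a_i\mathbf 1(s|a_i|\le1)$, then*

$$s^d\|F(a)-F(\tilde a)\|_\infty\le Cs^4\varepsilon^2.\tag{A.2}$$

*Proof.* For an array of functions $(F_{\mathbf j})_{\mathbf j\in[N]^d}$, put

$$[F]_r=\max_l\sum_{\mathbf j}\sum_{0\le|\mathcal S|\le r}\mathbf 1(l\in\mathbf j\cup\mathcal S)\,\|\nabla_{\mathcal S}F_{\mathbf j}\|_\infty.$$

The arrays $(Y_i)$ and $(t_i+g(b_0))$ have $[\,\cdot\,]_3\le\Lambda+4$. We use two operations.

First, $\nabla_i^2=\nabla_i$, so the array $(\nabla_iF_{\mathbf j})_{i,\mathbf j}$ has $[\,\cdot\,]_{r-1}\le2r[F]_r$.

Second, iterating $\nabla_i(fh)=(\nabla_if)h+f^i\nabla_ih$ gives

$$\|\nabla_{\mathcal S}(fh)\|_\infty\le\sum_{\mathcal S'\subseteq\mathcal S}\|\nabla_{\mathcal S'}f\|_\infty\|\nabla_{\mathcal S\setminus\mathcal S'}h\|_\infty.\tag{A.3}$$

Hence a product array $(F_{i,\mathbf j}H_{i,\mathbf k})_{i,\mathbf j,\mathbf k}$ has $[\,\cdot\,]_r\le2[F]_r[H]_r$. Indeed, $l$ occurs among the indices of one factor. Sum the other factor first, with $i$ fixed, and then the factor containing $l$.

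These operations represent each listed statistic as $\sum_{\mathbf j}a_{j_1}\cdots a_{j_d}F_{\mathbf j}$, with an array independent of $a$ and $[F]_{4-d}\le C$.

Write $a_{\mathbf j}^*=\max_u|a_{j_u}|$ and $w_{i\mathbf j}=\|\nabla_iF_{\mathbf j}\|_\infty$. Then

$$\|\nabla_iF\|_\infty\le\sum_{\mathbf j}w_{i\mathbf j}(a_{\mathbf j}^*)^d,\qquad\sum_{\mathbf j}w_{i\mathbf j}\le C,\qquad\sum_i\sum_{\mathbf j\ni l}w_{i\mathbf j}\le C.$$

In particular $\|\nabla_iF\|_\infty\le C\max_l|a_l|^d$. By Hölder's inequality,

$$\sum_i\|\nabla_iF\|_\infty^{4/d}\le C\sum_{i,\mathbf j}w_{i\mathbf j}\sum_{l\in\mathbf j}a_l^4\le C\varepsilon^2.$$

Take $\alpha_i$ to be the maximum of $|a_i|$ and the seven numbers $\|\nabla_iF\|_\infty^{1/d}$.

Truncation removes only terms with $sa_{\mathbf j}^*>1$. So the left side of (A.2) is at most $\sum_{\mathbf j}\|F_{\mathbf j}\|_\infty(sa_{\mathbf j}^*)^4\le Cs^4\varepsilon^2$. ∎

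### A.2. A probabilistic Glaeser inequality

For $B\in\{0,R,-\Gamma/2\}$, put $J_B=(\mathcal D\Gamma+M)/6-\mathcal DB$.

**Lemma A.2.** *For each such $B$ and all real $s$,*

$$\mathbb E\exp\{sT+s^2(B-\Gamma/2)+s^3J_B\}\le e^{C\varepsilon^2s^4}.\tag{A.4}$$

*Also $\mathbb ER^4\le C\varepsilon^4$ and $\mathbb E(-G)_+\le C\varepsilon$.*

*Proof.* We first prove (A.4), together with

$$\mathbb Ee^{\pm s^2R}\le e^{C\varepsilon^2s^4},\qquad\mathbb Ee^{-s^2\Gamma/2}\le e^{C\varepsilon^2s^4}.\tag{A.5}$$

By (A.2), truncating the weights at $1/|s|$ changes each exponent by at most $C\varepsilon^2s^4$. It does not increase $\varepsilon$. We may therefore assume $|s|\alpha_i\le C$ for all $i$.

For $|v|\le s^2$, conditional centering gives

$$\big|\mathbb E[Re^{vR}]\big|=\Big|\mathbb E\Big[e^{vR}\sum_i a_i^2Y_i(t_i+g(b_0))(1-e^{-v\nabla_iR})\Big]\Big|\le C|v|\varepsilon^2\,\mathbb Ee^{vR}.$$

Integration in $v$ proves the first bound in (A.5).

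For $|u|\le|s|$, define

$$H_u=s^2B+u(T-s^2\mathcal DB)-\frac{u^2}2\Gamma+\frac{u^3}6(\mathcal D\Gamma+M).$$

By Lemma A.1 and Taylor's formula,

$$1-e^{-\nabla_iH_u}=u\nabla_iT+s^2\nabla_iB-\frac{u^2}2\big\{\nabla_i\Gamma+(\nabla_iT)^2\big\}+O(|s|^3\alpha_i^3).$$

Hence (A.1) gives

$$\mathbb E[Te^{H_u}]=\mathbb E\Big[e^{H_u}\Big(u\Gamma+s^2\mathcal DB-\frac{u^2}2(\mathcal D\Gamma+M)+O(|s|^3\varepsilon^2)\Big)\Big].$$

The explicit terms in parentheses sum to $T-\partial_uH_u$. Thus $|\partial_u\log\mathbb Ee^{H_u}|\le C|s|^3\varepsilon^2$, and

$$\mathbb Ee^{H_s}\le e^{C\varepsilon^2s^4}\,\mathbb Ee^{s^2B}.$$

As $H_s$ is the exponent in (A.4), this settles $B=0$ and $B=R$. Cauchy–Schwarz applied to the case $B=0$ at $s$ and $-s$ gives the second bound in (A.5). That bound settles $B=-\Gamma/2$.

The moment bounds follow from (A.5) with $s^2=1/\varepsilon$. ∎

**Proposition A.3.** *There is a random variable $\zeta\ge0$ with $\|\zeta\|_2\le C\varepsilon^3$ such that*

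$$|\mathcal DG|+|M|\le C\varepsilon\sqrt{1\vee|G|}+\zeta.$$

*Proof.* Combine (A.4) at $s$ and at $-2s$ by Hölder's inequality, with weights $2/3$ and $1/3$. The terms in $T$ cancel, leaving the exponent $2s^2(B-\Gamma/2)-2s^3J_B$. Using both signs of $s$, we obtain for $s>0$

$$\mathbb E\exp\{2s^2(B-\Gamma/2)+2s^3|J_B|\}\le2e^{C_0\varepsilon^2s^4}.$$

Let $\Xi=1\vee(|\Gamma|+|R|)$, so that $|B-\Gamma/2|\le\Xi$. For $x\ge1$, choose $s=\sqrt x/\varepsilon$ and $C_1=1+C_0/2$. Since $s^2x=\varepsilon^2s^4=s^3\varepsilon\sqrt x$,

$$\mathbb E\big[\exp\{2s^3(|J_B|-C_1\varepsilon\sqrt x)\};\ \Xi\le x\big]\le2.$$

The inequality $y_+^2\le e^y$ now gives

$$\mathbb E\big[(|J_B|-C_1\varepsilon\sqrt x)_+^2;\ \Xi\le x\big]\le\varepsilon^6x^{-3}.$$

Sum over the events $\{x/2<\Xi\le x\}$ for $x=1,2,4,\dots$. This yields

$$\mathbb E\big(|J_B|-C_1\varepsilon\sqrt{2\Xi}\big)_+^2\le2\varepsilon^6.$$

The three choices of $B$ recover all the required statistics:

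$$\mathcal DR=J_0-J_R,\qquad\mathcal D\Gamma=2(J_{-\Gamma/2}-J_0),\qquad M=6J_0-\mathcal D\Gamma.$$

Finally, $\sqrt\Xi\le3\sqrt{1\vee|G|}+2R^2$, and $\varepsilon\|R^2\|_2\le C\varepsilon^3$ by Lemma A.2. ∎

**Lemma A.4.** *If $\varepsilon\le1$, then $\mathbb E[T^2(1+G^2)^{-1/2}]\le C$.*

*Proof.* Let $v(x)=(1+x^2)^{-1/2}$, so that $|v'|\le v^2$ and $|v''|\le2v^3$. Since $|\nabla_iG|\le\alpha_i^2\le C$,

$$\nabla_iv(G)=v'(G)\nabla_iG+O(\alpha_i^4v(G))=O(\alpha_i^2).$$

Apply (A.1) to $Tv(G)$. With $v=v(G)$, Proposition A.3 and $|v\Gamma|\le1+|R|$ give

$$\mathbb E[T^2v]=\mathbb E\Big[v\Gamma+\sum_i a_iY_i(T-\nabla_iT)\nabla_iv\Big]\le C+\mathbb E\big[|T|v(C+\zeta)\big]\le C+C\sqrt{\mathbb E[T^2v]}.$$

The left side is finite, so it is at most $C$. ∎

### A.3. Completion of the proof

Replacing $a$ by $a/\sqrt\eta$ reduces the theorem to $\eta=1$. We may assume that $\varepsilon$ is smaller than a constant depending on $\Lambda$. In particular $\alpha_i^2\le1/8$. Put $L=\varepsilon^{-1/2}$, so that $L\alpha_i\le C$.

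Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals 1 on $[1,\infty)$. Write $\psi=\psi(G)$ and set

$$W=\frac T{\sqrt{G\vee\frac14}},\qquad d_*=\sup_z\big|\mathbb E\big[\psi\,(\mathbf 1(W\le z)-\Phi(z))\big]\big|.$$

Lemma A.4 gives $\mathbb E[\psi W^2]\le C$. The two $[0,1]$-valued variables $\mathbf 1(T/\sqrt{G\vee\eta'}\le z)$ and $\psi\mathbf 1(W\le z)+(1-\psi)\Phi(z)$ agree on $\{G\ge1\}$. It therefore suffices to prove

$$d_*\le C\varepsilon.\tag{A.6}$$

*Step 1: an approximate Stein identity.* Let $f\in C^3$ be supported in $[-2L,2L]$, with $|f|+|f'|\le C$. We claim that

$$\begin{aligned}\big|\mathbb E[\psi(f'(W)-Wf(W))]\big|\le{}&C\varepsilon+C\varepsilon\,\mathbb E[\psi|f''(W)|]+C\varepsilon^3\|f''\|_\infty\\&+C\varepsilon^2\sup_y\mathbb E[\psi|f'''(W+y)|].\end{aligned}\tag{A.7}$$

Let $u(x)=\psi(x)/\sqrt x$, extended by zero to $x\le0$. By (A.1),

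$$\mathbb E[\psi Wf(W)]=\mathbb E\Big[u(G)\,\mathcal Df(W)+\sum_i a_iY_if(W^i)\nabla_iu(G)\Big].\tag{A.8}$$

The integrand on the right vanishes when $G<3/8$. When $G\ge3/8$,

$$W^i=\big(W-\nabla_iT/\sqrt G\big)\big(1-\nabla_iG/G\big)^{-1/2}.$$

If also $|W|>3L$, then $|W^i|>2L$ for all $i$, and the integrand again vanishes. On the remaining event $|W|\alpha_i\le C$, so $\Delta_i=W-W^i$ satisfies

$$\Delta_i=\frac{\nabla_iT}{\sqrt G}-\frac{W\nabla_iG}{2G}+O(\alpha_i^3),\qquad|\Delta_i|\le C\alpha_i,\qquad\Delta_i^2=\frac{(\nabla_iT)^2}G+O(L\alpha_i^3).$$

Taylor's formula gives $\nabla_if(W)=f'(W)\Delta_i-\frac12f''(W)\Delta_i^2+O(r_i)$, where

$$r_i=\alpha_i^2\int_{|y|\le C\alpha_i}|f'''(W+y)|\,dy.$$

Using $\Gamma=G-R$, the first term in (A.8) becomes

$$\begin{aligned}u(G)\,\mathcal Df(W)={}&\psi f'(W)\Big(1-\frac RG\Big)-\frac\psi{2G^{3/2}}\big\{Wf'(W)\mathcal DG+f''(W)M\big\}\\&+\psi\cdot O\Big(\varepsilon^2+\varepsilon^2L|f''(W)|+\sum_i\alpha_ir_i\Big).\end{aligned}$$

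For the second term, use $f(W^i)=f(W)+O(\alpha_i)$ and $\nabla_iu(G)=u'(G)\nabla_iG+O(\alpha_i^4)$. It equals $f(W)u'(G)\mathcal DG+O(\varepsilon^2)$, and $|u'(G)|\le CG^{-3/2}\mathbf 1(G\ge1/2)$.

On $\{G\ge1/2\}$, Proposition A.3 gives

$$(|\mathcal DG|+|M|)\,G^{-3/2}\le C(\varepsilon+\zeta).$$

Take expectations, using $\mathbb E|R|\le C\varepsilon$, $\mathbb E[\psi W^2]\le C$, $\|\zeta\|_2\le C\varepsilon^3$ and $\sum_i\alpha_i^4\le C\varepsilon^2$. This proves (A.7).

*Step 2: smoothing.* Let $\delta=A\varepsilon$, where $A\ge1$ will be fixed below, and assume $A\sqrt\varepsilon\le1$. The constants in this step do not depend on $A$. Let $h$ decrease smoothly from 1 to 0 on $[z,z+\delta]$, with $|h^{(k)}|\le C\delta^{-k}$ for $k=1,2$. The bounded solution of

$$f_0'(w)-wf_0(w)=h(w)-\int h\,d\Phi$$

satisfies $|f_0|\le\sqrt{\pi/2}$ and $|f_0'|\le2$ [4, Lemma 2.4].

Put $f(w)=f_0(w)\chi(w/L)$, where $\chi$ is smooth, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Differentiating the equation gives $f_0''=f_0+wf_0'+h'$ and $f_0'''=2f_0'+wf_0''+h''$. Since $L\le1/\delta$, we obtain

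$$|f''(w)|\le C(1+|w|)+C\delta^{-1}\mathbf 1_{[z,z+\delta]}(w),\qquad|f'''(w)|\le CL^2+C\delta^{-2}\mathbf 1_{[z,z+\delta]}(w),$$

and $\|f''\|_\infty\le C/\varepsilon$.

The function $f'-wf$ is bounded by $C$ and equals $h-\int h\,d\Phi$ on $[-L,L]$. Also

$$\mathbb E[\psi;|W|>L]\le C\varepsilon,\qquad\sup_y\mathbb E[\psi;\ y\le W\le y+\delta]\le\delta+2d_*.$$

Thus (A.7) gives

$$\Big|\mathbb E\Big[\psi\Big(h(W)-\int h\,d\Phi\Big)\Big]\Big|\le C\varepsilon+C(A^{-1}+A^{-2})(\delta+2d_*)\le C_2(\varepsilon+d_*/A).$$

Sandwiching a half-line indicator between two such functions $h$ yields $d_*\le A\varepsilon+C_2(\varepsilon+d_*/A)$. Taking $A=1\vee2C_2$ proves (A.6), and hence (2.1).

For the last assertion of the theorem, take $\eta'=\varepsilon_N$ and $\eta=\lambda\varepsilon_N$. Let $N\to\infty$ and then $\lambda\to\infty$. ∎

## Appendix B. Proof of Theorem 2.2

Put $n=2m+1$, $\ell=\ell_N$, $\xi_j=K_{N,j}/\ell^j$ and $\xi=(\xi_1,\dots,\xi_n)$. Constants are independent of $N$, which is taken large.

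### B.1. An approximate chain rule

Let $\mathcal L=\sum_i(\mathsf E_i-\mathrm{Id})$ be the Glauber generator, and let $\|f\|_{(r)}=\sum_{0\le|\mathcal S|\le r}\|\nabla_{\mathcal S}f\|_\infty$. This norm is submultiplicative by (A.3). The same Leibniz rule, applied to integration against $\pi_i$, gives $\|\mathsf E_if\|_{(r)}\le C_r\|f\|_{(r)}$. Moreover,

$$\|Y_i\|_{(r)}\le C_r,\qquad f-\mathsf E_if=\nabla_if-\mathsf E_i\nabla_if,\qquad\sum_i\|\nabla_if\|_{(r)}\le2(r+1)\|f\|_{(r+1)}.$$

Consequently

$$\|\mathcal Lf\|_{(r)}+\|\mathcal Af\|_{(r)}\le C_r\|f\|_{(r+1)},\qquad\|\xi_j\|_{(r)}\le C_{j,r}N\ell^{-j}.$$

In particular $\|\xi_{n+1}\|_\infty\to0$. Also $\|\mathcal L^kF\|_\infty\le C_kN^2$ for $F\in\{\xi_j,\xi_j^2\}$ and $j\le n$.

The semigroup $e^{t\mathcal L}$ contracts the supremum norm and every $L^q(\mathbb P)$ norm, $q\ge1$. Expand it to order $k-1$ at the times $t,2t,\dots,kt$, and invert the resulting Vandermonde system. This gives

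$$\|\mathcal LF\|_q\le C_k\big(t^{-1}\|F\|_q+t^{k-1}N^2\big).$$

Choose $t=\ell^{-1/2}$ and $k=8m+9$, so that $t^{k-1}N^2\le1$. Let $\sigma^{[i]}$ be obtained from $\sigma$ by resampling coordinate $i$ from $\pi_i$, and define

$$\mathcal E(f)=\sum_i\mathbb E\big[(f(\sigma^{[i]})-f(\sigma))^2\mid\sigma\big]=\mathcal L(f^2)-2f\mathcal Lf.$$

The preceding bound implies

$$\|\mathcal E(\xi_j)\|_{q/2}\le C\ell^{1/2}(1+\|\xi_j\|_q)^2,\qquad q\ge2,\ j\le n.\tag{B.1}$$

Conditional centering gives $\mathbb E[S_Nf]=\mathbb E[\mathcal Af]$. Hence, for $\phi\in C^2(\mathbb R^n)$, Taylor's formula yields

$$\mathbb E[\xi_1\phi(\xi)]=\sum_{j=1}^n\mathbb E[\xi_{j+1}\partial_j\phi(\xi)]+\mathrm{Err}(\phi),\tag{B.2}$$

$$|\mathrm{Err}(\phi)|\le\frac C\ell\sum_{k,l\le n}\sum_i\mathbb E\Big[|\xi_k^{[i]}-\xi_k|\,|\xi_l^{[i]}-\xi_l|\sup_{[\xi,\xi^{[i]}]}|\partial_k\partial_l\phi|\Big],\tag{B.3}$$

where $\xi^{[i]}=\xi(\sigma^{[i]})$ and the supremum is over the line segment.

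### B.2. Tightness

Let $Q=6m+6=3n+3$, and define

$$\mu=1+\max_{j\le n}\|\xi_j\|_{Q/j}^{1/j},\qquad y_j=\|\xi_j\|_{Q/j}/\mu^j.$$

Then $y_j\le1$ for $j\le n+1$. Fix $2\le j\le n$, put $q=Q/j>3$, and take $\phi(x)=x_{j-1}x_j|x_j|^{q-2}$.

With $w(x)=1+\sum_{k\le n}|x_k|^{1/k}$, we have $|\partial_k\partial_l\phi|\le Cw^{Q-1-k-l}$. On the segment in (B.3), $w\le w(\xi)+w(\xi^{[i]})$. The pair $(\sigma,\sigma^{[i]})$ is exchangeable. Hölder's inequality and (B.1) therefore give

$$|\mathrm{Err}(\phi)|\le\frac C\ell\sum_{k,l}\mathbb E\Big[w(\xi)^{Q-1-k-l}\sqrt{\mathcal E(\xi_k)\mathcal E(\xi_l)}\Big]\le C\ell^{-1/2}\mu^{Q-1}.$$

For this $\phi$, identity (B.2) reads

$$\mathbb E|\xi_j|^q=\mathbb E\big[\xi_1\xi_{j-1}\xi_j|\xi_j|^{q-2}\big]-(q-1)\mathbb E\big[\xi_{j-1}\xi_{j+1}|\xi_j|^{q-2}\big]-\mathrm{Err}(\phi).$$

Apply Hölder's inequality and divide by $\mu^Q$. The result is

$$y_j^{Q/j}\le Cy_{j-1}+C\ell^{-1/2}.$$

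Suppose $\mu\to\infty$ along a subsequence. The moment hypothesis gives $y_1\to0$, and induction gives $y_j\to0$ for all $j\le n$. This contradicts $\max_{j\le n}y_j^{1/j}=1-1/\mu$. Hence $\mu$ is bounded and $\xi$ is tight.

### B.3. Identification of the limit

Let $\nu$ be a subsequential limit law of $\xi$. For $\phi\in C_c^2$, bounds (B.1) and (B.3) give $\mathrm{Err}(\phi)=O(\ell^{-1/2})$. Thus

$$\int(\mathcal V\phi-x_1\phi)\,d\nu=0,\qquad\mathcal V=\sum_{j<n}x_{j+1}\partial_j.$$

Write $p_x(s)=\sum_{j=1}^nx_js^j/j!$. The flow $\tau_u$ of $\mathcal V$ is linear and invertible, and $p_{\tau_ux}=p_x(u+\cdot)-p_x(u)$.

Since $\mathcal Vp_x(u)=p_x'(u)-x_1$, the compactly supported function $\phi_u(x)=e^{-p_x(u)}\phi(\tau_ux)$ satisfies $\partial_u\phi_u=\mathcal V\phi_u-x_1\phi_u$. Its $\nu$-integral is therefore constant in $u$:

$$\int\phi(\tau_ux)\,e^{-p_x(u)}\,\nu(dx)=\int\phi\,d\nu.\tag{B.4}$$

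This is an equality of Radon measures, so it extends to nonnegative Borel $\phi$.

Put $\mathcal Z(x)=\int e^{-p_x(u)}du$. For $d\ge2$ and $k\ge1$, let $\Omega=\{x:\deg p_x=d,\ |x|\le k,\ |x_d|\ge1/k\}$. Apply (B.4) to $\mathbf 1_\Omega\circ\tau_{-u}$ and integrate in $u$:

$$\int_\Omega\mathcal Z\,d\nu=\int\mathrm{Leb}\{u:\tau_{-u}x\in\Omega\}\,\nu(dx)\le2k^2.$$

The inequality holds because the flow preserves the degree and $x_d$, and moves $x_{d-1}$ at speed $x_d$. So $\mathcal Z<\infty$ almost everywhere on $\{\deg p_x\ge2\}$.

The set $\Omega_1=\{\deg p_x=1\}$ is invariant under the flow. Using (B.4) with $\phi=\mathbf 1_{\Omega_1}$ and $u=\pm1$ gives $\int_{\Omega_1}(\cosh x_1-1)\,d\nu=0$, so $\nu(\Omega_1)=0$. Hence $p_x$ is almost surely zero or confining. As $n$ is odd, $x_n=0$ almost surely, and $p_x$ has the law of the limit $p$.

Next, $\mathcal Z(\tau_{-u}x)=e^{p_x(-u)}\mathcal Z(x)$. For bounded $\phi\ge0$, apply (B.4) to $\mathbf 1_{\{x\ne0\}}\phi/(\mathcal Z\circ\tau_{-u})$ and integrate in $u$:

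$$\int_{x\ne0}\int\phi(\tau_ux)\frac{e^{-p_x(u)}}{\mathcal Z(x)}\,du\,d\nu=\int_{x\ne0}\phi(x)\int\frac{e^{-p_x(-u)}}{\mathcal Z(x)}\,du\,d\nu=\int_{x\ne0}\phi\,d\nu.$$

This is the invariance asserted in (a). The linear coefficient of $p(X+\cdot)-p(X)$ is $p'(X)$, which completes (a).

For (b), let $\Pi(p)=\int_{-\infty}^0e^{-p}\big/\int_{\mathbb R}e^{-p}$. This functional is unchanged by a positive rescaling of the argument of $p$. It is continuous on polynomials of degree $2m$ with positive leading coefficient, and under (b) every limit is almost surely of this kind. Finally, $\Pi(p(X+\cdot)-p(X))$ is the conditional distribution function of $X$ evaluated at $X$, so it is uniform. Part (a) and the continuous mapping theorem finish the proof. ∎

## Appendix C. Proofs of applications

**Proof of Proposition 3.1.** We may assume $\varepsilon\le\eta$. Rescale the weights so that $\varepsilon\eta=1$; then $\sqrt{\varepsilon/\eta}=\varepsilon\le1$. With the notation of Appendix A.3,

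$$\mathbb P\big(|T|>z\sqrt{G\vee\eta}\big)\le\mathbb E[\psi;|W|>z]+\mathbb P(G<-1)+\mathbb P(|G|\le1,\ T^2>z^2\eta).$$

By (A.6), Lemma A.2 and Lemma A.4 respectively, the three terms are at most $\alpha+C\varepsilon$, $C\varepsilon$ and $C\varepsilon/z^2$. ∎

**Proof of Proposition 5.1.** Assumption 2.1 follows from (4.1). We have $\sum_j|t_j^i-t_j|\le\beta$ and $|Y_i|=1-t_i^2-Y_it_i$. Hence $|V_N|\le\beta(U_N-R)$, and

$$G_N\ge(1-\beta)U_N+\beta R.$$

Also $U_N\ge\operatorname{sech}^2(1+|h|)$. For $\eta=\frac12(1-\beta)\operatorname{sech}^2(1+|h|)$, Lemma A.2 gives $\mathbb P(G_N<\eta)\le\mathbb P(|R|>\eta)\le C/(\sqrt N\eta)$. Now apply Theorem 2.1. ∎

**Proof of Proposition 5.2.** Let $I(y)=\int_0^y\operatorname{artanh}u\,du$. We use models $\mathbb P(\sigma)\propto e^{N\Psi_N(\bar\sigma)}$. In (a), $\Psi_N(y)=\beta_Ny^2/2$.

For (b) and (c), fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals 1 on $[-1/2,1/2]$. With $\gamma=2\eta_N$, take respectively

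$$\Psi_N=\chi I-\Big(\frac{\gamma y^2}2+\frac{\sqrt\gamma\,y^3}6+\frac{y^4}{12}\Big),\qquad\Psi_N=\chi I-\frac{p(N^{1/(2m)}y)}N.$$

In all three cases $\Psi_N$ converges to some $\Psi$ in $C^\infty_{\rm loc}(\mathbb R)$. The conditional means are $t_i=\theta_N(\bar\sigma-\sigma_i/N)$, where

$$\theta_N(y)=\tanh\Big(\frac N2\big[\Psi_N(y+1/N)-\Psi_N(y-1/N)\big]\Big).$$

Both smoothness assumptions follow from (4.1).

*Common estimates.* Write $y=\bar\sigma$ and $\vartheta=\tanh\Psi_N'(y)$. Taylor expansion gives

$$S_N=N(y-\vartheta)+O(1),\qquad G_N=(1-\vartheta^2)\{1-(1-y\vartheta)\Psi_N''(y)\}+O(1/N).$$

Put $F_N=I-\Psi_N$. Since $y=\tanh I'(y)$ and $I''(y)=(1-y^2)^{-1}$, for $|y|\le1/2$ we obtain

$$S_N=N\kappa_1F_N'(y)+O(1),\qquad G_N=\kappa_2F_N''(y)+O(|yF_N'(y)|+1/N).\tag{C.1}$$

Here $\kappa_1,\kappa_2$ are bounded above and away from zero, and both equal $1+O(|y|+|F_N'(y)|)$.

By Stirling's formula, as in the classical Laplace analysis of these models [6], $\mathbb P(\bar\sigma=y)\propto\omega_N(y)e^{-NF_N(y)}$. The factor $\omega_N$ is even, is at most $C\sqrt N$, and converges uniformly to $(1-y^2)^{-1/2}$ on $|y|\le1/2$.

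Take $\ell=N^{1/4}$, $\sqrt{N\gamma}$ and $N^{1/(2m)}$ in the three cases. Then $NF_N(x/\ell)$ converges locally uniformly to

$$\lambda x^2/2+x^4/12,\qquad x^2/2,\qquad p(x),$$

respectively, and is at least $cx^2-C$. For each fixed $y_1>0$ and large $N$, the function $F_N$ is bounded below by a positive constant on $y_1\le|y|\le1$. So $\mathbb P(|\bar\sigma|>y_1)$ is exponentially small. Riemann summation shows that $\ell\bar\sigma$ converges, with all moments, to the law whose potential is displayed above. Its atoms have mass $O(\ell/N)$.

*Parts (a) and (c).* The stated limits, and the moment bounds for $S_N/\ell$, follow from (C.1). In (a), the limiting pivot is $W_\lambda=(\lambda X+X^3/3)/\sqrt{\lambda+X^2}$. It satisfies $\log\mathbb P(W_\lambda>w)\sim-3w^2/4$ as $w\to\infty$, so its law is not $N(0,1)$.

It remains to check the hypothesis of Theorem 2.2(b). On $\{\pm1\}^N$ we have $S_N/N=f_N(\bar\sigma)$, where

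$$f_N(y)=y-\sum_\pm\frac{1\pm y}2\,\theta_N(y\mp1/N).$$

The operator $\mathcal A$ acts on functions of $\bar\sigma$ by

$$\mathcal Af(y)=\sum_\pm\frac{1\pm y}2\big(1\mp\theta_N(y\mp1/N)\big)^2\,\frac{f(y)-f(y\mp2/N)}{\pm2/N}.$$

Let $\theta=\tanh\Psi'$, $f=y-\theta$ and $v=1-2y\theta+\theta^2$. By induction, $\mathcal A^kf_N\to(v\partial_y)^kf$ in $C^\infty_{\rm loc}$ for every $k$.

Near zero, $f(y)\sim2mc_*y^{2m-1}$, where $c_*>0$ is the leading coefficient of the limiting potential, and $m=2$ in (a). Since $v(0)=1$ and $\bar\sigma\to0$ in probability, $K_{N,2m}/N\to(2m)!\,c_*$ in probability. As $\ell^{2m}=N$, the hypothesis holds.

*Part (b).* On $|y|\le1/2$,

$$F_N''(y)=\gamma+\sqrt\gamma\,y+y^2\ge\tfrac34\max(\gamma,y^2),\qquad|F_N'(y)|\le3|y|F_N''(y).$$

By (C.1), $G_N\ge\gamma/2=\eta_N$ on $|\bar\sigma|\le y_1$, for a small fixed $y_1$ and large $N$. This proves the first claim.

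Let $\rho=1/(\sqrt N\gamma)$. For $0<x\le\ell y_1$, the mass of $\ell\bar\sigma$ at $x$ is exactly $e^{-\rho x^3/3}$ times its mass at $-x$. Since $\mathbb P(-2\le\ell\bar\sigma\le-1)$ is bounded away from zero, $\mathbb P(\bar\sigma\le0)\ge1/2+c\rho$.

By (C.1), $S_N\le0$ whenever $-y_1\le\bar\sigma\le-C/(N\gamma)$. The interval $|y|\le C/(N\gamma)$ contains $O(1/\gamma)$ atoms, each of mass $O(\sqrt{\gamma/N})$. Its probability is $O(\sqrt\gamma\,\rho)=o(\rho)$. Hence $\mathbb P(T_N\le0)\ge1/2+c\rho/2$ for large $N$. ∎
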